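# Boundary Locking in Constrained Functional Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained functional gradient flow (CFG) trains a velocity field with a Stein loss whose boundary integral is estimated in a band of width $h$. Its convergence guarantee assumes that the trained field is accurate. We prove two lower bounds for the dynamics driven by this loss. Both come from one mechanism: the band term charges order $1/h$ for contact with the boundary.

The first bound concerns the discrete algorithm in high dimension, with finite-precision networks and any optimizer. It assumes that the sequence of networks has description length at most $e^{cd}$, that the band is thin relative to their Lipschitz bound and the time horizon, and that the steps are small and the return speed is large. We construct a convex body that agrees with the unit ball up to a vanishing fraction of its volume, together with a constraint function. From a fixed initial law in the ball of radius $1/2$, every run either stays at total variation distance $1-o(1)$ from the uniform target, or accumulates a loss of order $1/h$, up to polynomial factors, on its updated particles. This holds even when one linear field would reach error $o(1)$.

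The second bound concerns continuous time and bounded fields from a finite-dimensional space. Under an explicit condition on the initial law, any training that does as well as the zero field moves the particles by only $O(h)$ on average until time $c/h$.

## 1 Introduction

Functional gradient methods for particle-based variational inference (ParVI) alternate between fitting a vector field to the Wasserstein gradient of the KL divergence and moving particles along it. Integration by parts makes the fit possible without knowing the particle density. On a constrained domain, it also produces a boundary integral.

Zhang, Yu, Cheng and Zhang [1] introduced CFG to handle this setting. Their method returns escaped particles along the normal direction and estimates the boundary integral from the particles in a band of width $h$. They prove that

$$\min_{t\le T}\mathrm{TV}(p_t,p^*)=O(T^{-1/2}+\epsilon^{1/2})$$

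under a Poincaré inequality, provided that the learned field has squared $L^2$ error at most $\epsilon$. A separate bias–variance calculation leads them to take $h\asymp(dN)^{-1/3}$ for $N$ particles.

A natural improvement would join the two analyses. It would replace the assumption on $\epsilon$ by conditions that a user can arrange: a function class able to reach the target, a thin band, many particles, and a loss kept under control.

We show that these conditions do not suffice. Particles pressed against the boundary accumulate in the band, where they receive weight $1/h$. Keeping the loss bounded therefore requires an almost complete absence of contact. A function class that cannot follow the boundary precisely must then give up useful motion. We call this *boundary locking* and prove it in two settings.

- **Neural fields (Theorem 5.5).** On a randomly shaved ball, under Assumptions 5.1 and 5.2, a run with controlled loss confines almost all particles to a set of negligible target mass. The theorem covers the architecture $f-z^2\nabla g$ of [1], and the optimizer may know the whole domain.
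- **Linear classes (Theorem 5.6).** In continuous time, we give a condition under which the particles freeze until time $c/h$, and a converse. For the bandwidth rule of [1], this time is of order $N^{1/3}$. Freezing occurs for a truncated Gaussian in the plane, even when the class contains the exact initial Wasserstein gradient.

These results are consistent with the conditional theorem of [1]. They limit the ways in which its accuracy assumption can be obtained from the training objective.

## 2 Related Work

Neural Stein objectives for unconstrained ParVI were developed in [2, 3, 4]. The closest work to ours is [1]. Its Example 4.2 shows that a continuous field obeying the inward boundary condition may fail to attain the exact minimum at one instant, and its appendix reports particles adhering to the boundary. Our bounds concern entire trajectories of the piecewise field proposed there. We know of no published lower bound of this kind for the band loss. Truncated score matching [5] instead removes the boundary term by a vanishing weight, and is not subject to our bounds.

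Several recent papers treat neighboring questions. Cont [6] studies when reflected diffusions admit confined Lagrangian flows. Wang and Kanamori [7] examine the boundary term in reflected diffusion models. Cao et al. [8] give lower bounds for Langevin dynamics with an adversarial score of small $L^2$ error. Theorem 5.5 has a different quantifier: one domain works against every sequence of networks in the class.

The term *locking* comes from finite elements [9], where a stiff constraint can leave too few admissible fields. Slip boundary conditions cause a related difficulty [10]. Theorem 5.6 is a dynamical analogue. Our random body follows Nazarov's idea of intersecting many half-spaces that each remove very little mass [11], in the Poisson form studied in [12]. Gaussian directions with exponential offset intensity are familiar from max-stable processes, and sequential exposure of a Poisson process is a standard technique. We use exposure in short time windows to avoid any exponential dependence on the Lipschitz constant.

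## 3 Background

**Notations.** We write $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the origin, and $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$. The Stein operator of the target is $\mathcal Au=\nabla\cdot u+u\cdot\nabla\log p^*$.

### 3.1 Rounded Convex Domains

Let $P\subset\mathbb R^d$ be compact and convex, with nearest-point projection $\pi$. Put $D(x)=\|x-\pi(x)\|$, and let $\mathbf n=\nabla D$ outside $P$. For $r>0$, define

$$g=\frac{D^2-r^2}{2r},\qquad \Omega=\{g\le0\}=P+\mathbb B_r. \tag{1}$$

The function $g$ is convex, and $\nabla g=(x-\pi(x))/r$ is $1/r$-Lipschitz. We have $\|\nabla g\|\le1$ in $\Omega$ and $\|\nabla g\|\ge1$ outside, so the gradient assumption of [1] holds. Convexity and differentiation along $\mathbf n$ give

$$r^{-1}\mathbf 1_{\{D>0\}}\le\Delta g\le d/r. \tag{2}$$

Where $g$ is not twice differentiable, any limit of nearby values may be used for $\Delta g$, and (2) still holds.

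For $h\le r/2$, the boundary band is $S_h=\{r-h\le D\le r\}$. The proxy band of [1] is exactly this set.

### 3.2 Constrained Functional Gradient

For a field $u$ and a particle law $p$, possibly empirical, the band loss is

$$\widehat{\mathcal L}(u;p)=\int_\Omega\psi_u\,dp,\qquad 
\psi_u=-\mathcal Au+\tfrac12\|u\|^2+\tfrac1h\mathbf 1_{S_h}\,u\cdot\mathbf n. \tag{3}$$

Algorithm 1 of [1] divides (3) by $p(\Omega)$. This preserves its sign and can only enlarge positive values. The zero field has loss zero.

At iteration $k$, the algorithm selects networks $(f_k,z_k)$, sets $u_k=f_k-z_k^2\nabla g$, and updates

$$x_{k+1}=\begin{cases}x_k+\alpha u_k(x_k),&g(x_k)<0,\\ x_k-\alpha\lambda\,\mathbf n(x_k),&g(x_k)\ge0.\end{cases} \tag{4}$$

We call a step of the second kind a *kick*. A *run* is a sequence $(f_k,z_k)_{k<L}$, and $p_k$ is the law of $x_k$ when $x_0\sim p_0$.

The inner loop at iteration $k$ ends with loss $\widehat{\mathcal L}(u_k;p_k)$. The next inner loop starts from the same weights, with loss $\widehat{\mathcal L}(u_k;p_{k+1})$.

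## 4 Main Construction

### 4.1 The Band Term as a Price on Contact

The field $h^{-1}\mathbf 1_{S_h}\mathbf n$ in (3) is, on $\Omega$, a subgradient of the convex function

$$U=(D-r+h)_+/h, \tag{5}$$

which lies between $0$ and $1$ there. While a particle follows $u$, its band contributions therefore telescope. When the boundary prevents it from following $u$, the missing normal displacement is charged at rate $1/h$. By (2), a push from the term $-z^2\nabla g$ is similarly charged at rate $1/r$.

We measure both effects by the *wall work* of a trajectory,

$$W=\sum_{k<L}\|x_{k+1}-x_k-\alpha f_k(x_k)\|.$$

We now construct a domain in which particles cannot spread out without doing wall work.

### 4.2 A Randomly Shaved Ball

Fix integers $2\le d\le Q$ and a number $K$ with $Q\le K\le e^{d/160}$. These conditions force $Q\ge d>1000$. Set

$$\beta=160\log K\le d,\qquad \gamma=\frac{\log Q}{\beta},\qquad \varphi=\mathcal N(0,\beta I_d).$$

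Let $\eta$ be a Poisson process on $\mathbb B_{6d}\times[0,2\beta]$ with intensity $\mu(d\theta,ds)=Q^{-2}e^s\varphi(d\theta)\,ds$. Define

$$P=\{x\in\mathbb B_1:\ \theta\cdot x-\beta/2\le s\ \text{ for every }(\theta,s)\in\eta\}. \tag{6}$$

Since $\beta\ge12$, we always have $\mathbb B_{1/d}\subset P$. The domain is given by (1), and $p^*$ is uniform on it.

**Proposition 4.1.** *Fix a probability measure $p_0$ on $\mathbb B_{1/2}$. With probability at least $1-3/Q$, the process $\eta$ has at most $K^{320}$ points, and*

$$\mathrm{vol}(P)\ge(1-1/Q)\,\mathrm{vol}(\mathbb B_1),\qquad p_0(P^c)\le Q^{-6}.$$

The proof is in Appendix A.1.

## 5 Theoretical Analysis

### 5.1 Neural Velocity Fields

The function class, hyperparameters and initial law are fixed before $\eta$ is drawn. The run may depend on $\eta$ arbitrarily.

**Assumption 5.1.** *The pairs $(f_k,z_k)$ belong to a class $\mathcal F$ with at most $2^M$ elements, for an integer $M\ge1$. For each pair, $f:\mathbb R^d\to\mathbb R^d$ and $z^2:\mathbb R^d\to\mathbb R$ are continuous. On $\mathbb B_3$, both are bounded by $Q$ and are $Q$-Lipschitz.*

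This includes networks of any depth whose weights occupy $M$ bits and which obey these bounds. At kinks, any derivative of operator norm at most $Q$ may be used.

**Assumption 5.2.** *The initial law $p_0$ is supported in $\mathbb B_{1/2}$, and*

$$L\alpha\le Q,\qquad QML\le K,\qquad 2h\le r\le Q^{-20},$$

$$8Q\le\lambda\le Q^2,\qquad \alpha\le\min\{h/\lambda,\ rQ^{-8}\}.$$

Put $m=Q^4ML$. A *trap* is the union of $\mathbb B_{1-\gamma}$ and at most $m$ closed balls of radius $1/2$. A run is *trapped* if there is a trap $E$ with

$$p_0\{x_0:\ x_k\in E\text{ for all }k\le L\}\ge1-1/Q.$$

We first quantify the price of contact. The loss contributed by one trajectory is

$$\mathcal J=\alpha\sum_{k<L}\mathbf 1_\Omega(x_{k+1})\,\psi_{u_k}(x_{k+1}).$$

**Proposition 5.3.** *Under Assumptions 5.1 and 5.2, every trajectory satisfies $\mathcal J\ge-3Q^3$. If $x_0\in P$, then*

$$\mathcal J\ge\frac{2}{5r}\,(W-3Q^{-5})-3Q^3.$$

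Call a trajectory *quiet* if $x_0\in P$ and $W\le Q^{-4}$. The next statement does not involve the loss.

**Proposition 5.4.** *Under Assumptions 5.1 and 5.2, the following holds with probability at least $1-1/Q$. Every run whose quiet trajectories have $p_0$-mass at least $1-Q^{-5}$ is trapped.*

Together these give the main result.

**Theorem 5.5.** *Under Assumptions 5.1 and 5.2, with probability at least $1-4/Q$ over the domain, the following statements hold simultaneously for all runs.*

*(i) Every trap has target mass at most $2e^{-\gamma d}\le2/Q$. Hence a trapped run satisfies*

$$\min_{k\le L}\mathrm{TV}(p_k,p^*)\ge1-3/Q.$$

*(ii) A run that is not trapped satisfies*

$$\alpha\sum_{k<L}\widehat{\mathcal L}(u_k;p_{k+1})\ge\frac1{Q^{12}r}.$$

*(iii) A run that is not trapped, and has $\widehat{\mathcal L}(u_k;p_k)\le0$ for every $k$, also satisfies*

$$\alpha\sum_{k<L}\frac{p_k(S_h)}h\ge\frac1{Q^{12}r}.$$

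For $r=2h$, both lower bounds have order $1/h$. This power of $h$ is optimal, since (2) and (3) bound both sums by $Q^4/h$ for every run.

To interpret (iii), note that $\mathbb B_{1/d}\subset\Omega$ gives $p^*(S_h)\le d^2h$. At the target, the sum would thus be at most $Q^3$, whereas (iii) makes it at least $Q^8$. A trained run can leave the traps only by overpopulating the band. This is outside the regime $p(S_h)=O(dh)$ from which the bandwidth rule of [1] is derived.

Proofs are in Appendices A.2–A.4.

### 5.2 Linear Velocity Classes

We now allow any dimension, any fixed domain (1), and any target with $\log p^*\in C^2(\Omega)$. Let $V$ be a finite-dimensional space of $C^2$ fields on $\Omega$. Write $|v|$ for the largest of the supremum norms of $v$, $\nabla v$ and $\nabla^2v$. Fix $\Lambda,\lambda>0$, and let $v_t\in V$ be measurable in $t$ with $|v_t|\le\Lambda$.

We interpret the piecewise dynamics in the sense of Filippov. Thus $X_t\in\Omega$ is absolutely continuous, and

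$$\dot X_t=(1-\chi_t)\,v_t(X_t)-\chi_t\lambda\,\mathbf n(X_t), \tag{7}$$

where $\chi_t\in[0,1]$ vanishes when $X_t$ is in the interior.

Let $q$ be a density on $\Omega$ that is bounded above and away from zero, and set $b(v)=\mathbb E_q\mathcal Av$. The law $p_0$ of $X_0$ is either $q$ or the empirical law of $N$ independent draws from $q$. Below, $p_t$ is the law of $X_t$, expectations are over $X_0\sim p_0$, and

$$\Delta_t=\max_{s\le t}\|X_s-X_0\|.$$

**Theorem 5.6.** *There are constants $c,C,h_0>0$, independent of $h$ and $N$, such that the following holds for $h\le h_0$ and all solutions of (7). In the empirical case it holds with probability at least $1-Ce^{-cNh}$.*

*(i) Suppose that*

$$b(v)<0\quad\text{for every nonzero }v\in V\text{ with }v\cdot\mathbf n\le0\text{ on }\partial\Omega. \tag{8}$$

*If $\int_0^t\widehat{\mathcal L}(v_s;p_s)\,ds\le0$ for all $t$, then*

$$\mathbb E\Delta_t\le Ch\qquad\text{for all }t\le c/h.$$

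*(ii) Suppose instead that some $v\in V$ has $b(v)>0$ and $v\cdot\mathbf n<0$ on $\partial\Omega$. If $v_t$ minimizes $\widehat{\mathcal L}(\cdot\,;p_t)$ over $\{v\in V:|v|\le\Lambda\}$, then $\mathbb E\Delta_1\ge c$.*

The training hypothesis in (i) is automatic for exact minimization, because the zero field is available. The proof is in Appendix A.5.

## 6 Examples

### 6.1 A Target Reached by One Linear Field

On the shaved ball, let $p_0$ be uniform on $\mathbb B_{1/d}$. The initial KL divergence is at most $d\log(2d)$. The Poincaré constant is below $1$, by the bound $\mathrm{diam}(\Omega)^2/\pi^2$ for uniform measures on convex bodies [13]. So the constants in the guarantee of [1] are benign.

Take $\alpha=1/L$, $z_k=0$ and $f_k(x)=L(d^{1/L}-1)x$. This field satisfies the bounds of Assumption 5.1. Every particle with $d\,x_0\in P$ stays in $P$ and ends at $d\,x_0$. On the event of Proposition 4.1,

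$$\mathrm{TV}(p_L,p^*)\le1-\frac{\mathrm{vol}(P)}{\mathrm{vol}(\mathbb B_{1+r})}\le\frac2Q.$$

Any class containing this field can therefore sample accurately. Yet by Theorem 5.5, every run from that class with cumulative loss below $Q^{-12}/r$ has error at least $1-3/Q$ throughout.

If $K\le Q^A$ for a constant $A$, the body uses polynomially many half-spaces and $\gamma\ge1/(160A)$. Apart from the $m$ small balls, the trap then stops a constant distance short of the unit sphere, and its target mass is exponentially small in $d$.

For an empirical initial law, trapping is informative when $N\gg m$. This is compatible with the bandwidth rule of [1]. Take $r=Q^{-20}$, $\lambda=8Q$, $h=(dN)^{-1/3}$ and $\alpha=h/\lambda$. For $N\ge Q^{81}$ the bandwidth and step-size conditions hold, and $m\le8Q^6M(dN)^{1/3}$.

### 6.2 A Frozen Truncated Gaussian

Let $V$ consist of the planar polynomial fields of degree at most $k$. Let $P$ be a regular polygon with at least $k+3$ sides.

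No nonzero $v\in V$ is tangent to $\partial\Omega$. Indeed, tangency along a straight edge extends to the whole line containing it. Each such line meets the others in at least $k+1$ distinct points, and $v$ vanishes at these points. Hence $v$ vanishes on more than $k$ lines, so $v=0$.

Every nonzero inward field therefore satisfies

$$\mathbb E_{p^*}\mathcal Av=\int_{\partial\Omega}p^*\,v\cdot\mathbf n\,dS<0.$$

By compactness of the unit sphere of $V$, condition (8) holds throughout a total variation neighborhood of $p^*$.

In particular, let $p^*$ and $q$ be $\mathcal N(0,I)$ and $\mathcal N(\xi,I)$ conditioned on $\Omega$, with $\xi\ne0$ small and fixed. The exact initial Wasserstein gradient is the constant field $-\xi\in V$. Without the constraint, constant fields would remove the error in the mean at rate $e^{-t}$. With the band loss, Theorem 5.6 shows that this error persists until time $c/h$. For $h\asymp N^{-1/3}$, the required time is $\Omega(N^{1/3})$.

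## 7 Conclusion

Along the dynamics that it trains, the band estimator acts as a stiff penalty on boundary contact. In the two settings studied here, this penalty prevents motion that the function class could otherwise perform. An end-to-end guarantee for CFG must therefore relate the bandwidth to the ability of the class to follow the boundary. Balancing the bias and variance of the estimator does not suffice.

## A Proofs

In A.2–A.4 we write $\zeta_k=z_k^2$ and use the following consequences of the assumptions. On $\Omega$, since $p^*$ is uniform, (2) gives

$$\|u_k\|\le2Q,\qquad -\mathcal Au_k\ge-2Q^2+r^{-1}\zeta_k\mathbf 1_{\{D>0\}}. \tag{9}$$

A step that is not a kick has length at most $2\alpha Q\le h/4$. A kick lowers $D$ by exactly $\alpha\lambda\le h$. Hence all trajectories stay in $\mathbb B_{3/2}$, and

$$x_0\in P\quad\Longrightarrow\quad D(x_k)<r+2\alpha Q\le2r\ \text{ for all }k. \tag{10}$$

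### A.1 Proof of Proposition 4.1

For $\|x\|\le1$,

$$\mathbb P(x\notin P)\le\mu\{s<\theta\cdot x-\beta/2\}\le Q^{-2}\!\int e^{\theta\cdot x-\beta/2}\,d\varphi=Q^{-2}e^{\beta(\|x\|^2-1)/2}.$$

The expected fraction of volume removed is thus at most $Q^{-2}$. Also $\mathbb E\,p_0(P^c)\le e^{-3\beta/8}\le Q^{-60}$. The expected number of points is at most $Q^{-2}e^{2\beta}=Q^{-2}K^{320}$. Apply Markov's inequality to each of these three quantities. ∎

### A.2 Proof of Proposition 5.3

First suppose that $x_0\in\Omega$. Let $n_1$ be the number of kicks, and put

$$Z=\alpha\sum_{k<L}\zeta_k(x_{k+1})\mathbf 1_{\{0<D(x_{k+1})\le r\}},\qquad 
c_k=\frac\alpha h\,(\mathbf 1_{S_h}u_k\cdot\mathbf n)(x_{k+1}).$$

By (9), $\mathcal J\ge-2Q^3+Z/r+\sum_kc_k$. We compare $c_k$ with $\delta_k=U(x_{k+1})-U(x_k)$ for three kinds of steps.

*Interior steps: $g(x_k)<0$ and $x_{k+1}\in\Omega$.* Convexity of $U$ gives

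$$\delta_k\le\frac\alpha h\mathbf 1_{S_h}(x_{k+1})\,\mathbf n(x_{k+1})\cdot u_k(x_k).$$

The Lipschitz bounds on $f_k$, $\zeta_k$ and $\nabla g$ give

$$\|u_k(x_{k+1})-u_k(x_k)\|\le\big(2Q+\zeta_k(x_{k+1})/r\big)\,h/4.$$

Therefore

$$c_k\ge\delta_k-\frac{\alpha Q}2-\frac{\alpha}{4r}(\zeta_k\mathbf 1_{S_h})(x_{k+1}).$$

*Exit steps: $g(x_k)<0$ and $x_{k+1}\notin\Omega$.* Here $c_k=0\ge\delta_k-2\alpha Q/h$. Every exit is followed by a kick unless it is the last step. So there are at most $n_1+1$ exits.

*Kicks.* Here $\delta_k=-\alpha\lambda/h$ and $c_k\ge-2\alpha Q/h$. Hence $c_k\ge\delta_k+\alpha(\lambda-2Q)/h$.

Sum these inequalities, using $\sum_k\delta_k\ge-1$, $\lambda-4Q\ge\lambda/2$ and $h\le r$. We obtain

$$\mathcal J\ge-2Q^3-\frac{Q^2}2-\frac54+\frac{\alpha\lambda n_1}{2r}+\frac{3Z}{4r}. \tag{11}$$

If $x_0\notin\Omega$, the steps before its first entry contribute nothing, and the entering step contributes at least $-2\alpha Q^2-1/4$. Inequality (11) applies to the rest of the trajectory. In all cases $\mathcal J\ge-3Q^3$.

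It remains to bound $W$. A kick contributes at most $\alpha(\lambda+Q)$, and an exit at most $\alpha Q$. An interior step contributes $\alpha\zeta_k(x_k)D(x_k)/r$, which we bound in two cases.

- If $D(x_{k+1})>0$, it is at most $\alpha\zeta_k(x_{k+1})+2\alpha^2Q^2$.
- If $D(x_{k+1})=0$, then $D(x_k)\le2\alpha Q$, and it is at most $2\alpha^2Q^2/r$.

Thus

$$W\le\tfrac54\alpha\lambda n_1+Z+3Q^3\alpha/r\le\tfrac54\alpha\lambda n_1+Z+3Q^{-5}.$$

Substituting into (11) completes the proof. ∎

### A.3 Proof of Proposition 5.4

**Lemma A.1.** *Fix a run and finitely many starting points in $\mathbb B_{1/2}$, all independent of $\eta$. Let $G$ be the event that all their trajectories are quiet and together visit $m$ points of norm at least $1-\gamma$ with mutual distances at least $1/2$. Then*

$$\mathbb P(G)\le\exp\big(1-m/(4Q^3)\big).$$

*Proof.* Put $\delta=Q^{-4}$, $\rho=24d\delta$ and $[s]=\min\{s,2\beta\}$. Choose $0=k_0<\dots<k_J=L$ with $\alpha(k_j-k_{j-1})\le1/Q$ and $J\le3Q^2$.

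**Step 1: exposing the half-spaces.** We define simulated particles and increasing functions $H_j:\mathbb B_{6d}\to[0,2\beta]$. Start from the given points and $H_0=0$. Stage $j$ has three parts.

1. From each simulated position at time $k_{j-1}$, compute the free path $y^i_{k+1}=y^i_k+\alpha f_k(y^i_k)$ up to time $k_j$. Set
$$Y_j(\theta)=\max_{i,\ k_{j-1}\le k\le k_j}\theta\cdot y_k^i-\beta/2.$$
2. Define
$$H_j^-=[\max\{H_{j-1},Y_j-\rho\}],\qquad H_j=[H_j^-+2\rho],$$
$$A_j=\{(\theta,s):H_{j-1}(\theta)<s<H_j^-(\theta)\}.$$
3. Reveal the points of $\eta$ with $s\le H_j(\theta)$. Let $P_j$ be given by (6) with only these points. Advance the simulated particles to time $k_j$ by (4), with $P_j$ in place of $P$.

The objects $H_j^-$, $H_j$ and $A_j$ are determined by the first $j-1$ stages. A Poisson process is independent on disjoint sets. So by induction, conditionally on these stages, $\eta$ restricted to $\{s>H_{j-1}(\theta)\}$ is Poisson with intensity $\mu$. Consequently

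$$\mathbb E\prod_{j=1}^J\mathbf 1_{\{\eta(A_j)=0\}}\,e^{\mu(A_j)}=1. \tag{12}$$

**Step 2: on $G$, the simulation is exact and every $A_j$ is empty of points.** Suppose that the simulated and true positions agree at time $k_{j-1}$. The free paths stay in $\mathbb B_3$. Quietness and the discrete Grönwall inequality give $\|y_k^i-x_k^i\|\le e\delta$ throughout the window. By (10), $\|y_k^i-\pi(x_k^i)\|\le4\delta$. Hence

$$|\theta\cdot y_k^i-\theta\cdot\pi(x_k^i)|\le\rho\qquad(\theta\in\mathbb B_{6d}). \tag{13}$$

Since $\pi(x_k^i)\in P$, each point of $\eta$ satisfies $s\ge Y_j(\theta)-\rho$. Therefore $\eta(A_j)=0$.

Next, $H_j\ge[Y_j+\rho]$, so every unrevealed point has $s>Y_j(\theta)+\rho$. By (13), its constraint is strictly inactive at $\pi(x_k^i)$. Deleting finitely many strictly inactive constraints does not change a projection onto a convex set. Thus $x_k^i$ has the same projection onto $P_j$ as onto $P$. The update (4) depends on the domain only through this projection, so the simulation is exact up to time $k_j$.

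By induction this holds in every window. On $G$ we also obtain

$$H_J(\theta)\ge[\theta\cdot x_k^i-\beta/2]\qquad\text{for all }i,k. \tag{14}$$

**Step 3: the empty sets have large measure.** Put

$$\Psi(H)=Q^{-2}\int_{\mathbb B_{6d}}e^{H}\,d\varphi,\qquad \Sigma=\sum_j\mu(A_j).$$

Then $\Psi(H_j^-)=\Psi(H_{j-1})+\mu(A_j)$ and $\Psi(H_j)\le e^{2\rho}\Psi(H_j^-)$. Since $2\rho J\le144/Q\le\log2$,

$$\Psi(H_J)\le2(1+\Sigma). \tag{15}$$

On $G$, let $w_1,\dots,w_m$ be the separated points. By (10), $\|w_i\|^2\le1.1$. Let $C_i$ be the set of $\theta\in\mathbb B_{6d}$ that satisfy $\theta\cdot w_i\le5\beta/2$ and are strictly closer to $\beta w_i$ than to every other $\beta w_l$. These sets are disjoint. Under $\mathcal N(\beta w_i,\beta I)$:

- The condition $\|\theta\|\le6d$ fails with probability at most $2.1/36$, by Markov's inequality and $\beta\le d$.
- The condition $\theta\cdot w_i\le5\beta/2$ fails with probability at most $1/\beta$, by Chebyshev's inequality.
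- The nearest-point condition fails with probability at most $me^{-\beta/32}=mK^{-5}\le1/K$, by the Gaussian tail bound.

So $C_i$ has probability at least $1/2$ under this law. By (14) and completion of the square,

$$\Psi(H_J)\ge Q^{-2}\sum_i\int_{C_i}e^{\theta\cdot w_i-\beta/2}\,d\varphi
\ge\frac1{2Q^2}\sum_ie^{\beta(\|w_i\|^2-1)/2}\ge\frac{me^{-\beta\gamma}}{2Q^2}=\frac m{2Q^3}.$$

With (15), this gives $\Sigma\ge m/(4Q^3)-1$ on $G$. The lemma now follows from Step 2 and (12). ∎

We turn to the proposition. Fix a run and put $n=4mQ$. Let $\phi(\eta)$ be the probability of $G$, given $\eta$, for $n$ independent starting points drawn from $p_0$. By Lemma A.1 and Fubini's theorem,

$$\mathbb E\phi\le e^{1-QML/4}.$$

Suppose that, for a given $\eta$, the run is not trapped although its quiet mass is at least $1-Q^{-5}$. All $n$ trajectories are then quiet with probability at least $e^{-2nQ^{-5}}=e^{-8ML}$. Conditionally on this event they are independent. Each leaves any prescribed trap with probability at least $Q^{-1}-Q^{-5}\ge1/(2Q)$.

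Inspect the trajectories in order, starting with the trap $\mathbb B_{1-\gamma}$. Whenever one leaves the current trap, add the ball of radius $1/2$ about its first point outside. Stop once $m$ balls have been added. The centers have norm at least $1-\gamma$ and mutual distances at least $1/2$. Their number stochastically dominates $\min\{m,\mathrm{Bin}(n,1/(2Q))\}$. This binomial variable has mean $2m$, so by Chebyshev's inequality it is at least $m$ with probability at least $1/2$.

Hence $\phi(\eta)\ge\frac12e^{-8ML}$. By Markov's inequality and a union bound over the at most $2^{ML}$ runs, the probability that this occurs for some run is at most

$$2^{ML}\cdot2e^{8ML}\cdot e^{1-QML/4}\le1/Q.\qquad∎$$

### A.4 Proof of Theorem 5.5

Work on the events of Propositions 4.1 and 5.4.

**(i)** Since $m\le K^4\le e^{d/40}$ and $\gamma\le1/160$, every trap $E$ satisfies

$$p^*(E)\le\frac{(1-\gamma)^d+m2^{-d}}{1-1/Q}\le2e^{-\gamma d}.$$

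Moreover $\gamma d\ge\gamma\beta=\log Q$. For a trapped run, $p_k(E)\ge1-1/Q$ at every iteration, which gives the bound on total variation.

**(ii)** If the run is not trapped, its non-quiet mass exceeds $Q^{-5}$. Since $p_0(P^c)\le Q^{-6}$,

$$p_0\{x_0\in P,\ W>Q^{-4}\}\ge\tfrac12Q^{-5}. \tag{16}$$

Proposition 5.3 now yields

$$\alpha\sum_{k<L}\widehat{\mathcal L}(u_k;p_{k+1})=\mathbb E_{p_0}\mathcal J\ge\frac{Q^{-9}}{10r}-3Q^3\ge\frac{Q^{-12}}r.$$

**(iii)** Let $A=\alpha\sum_{k<L}p_k(S_h)/h$. By (9) and $\widehat{\mathcal L}(u_k;p_k)\le0$,

$$\int\zeta_k\mathbf 1_{\{0<D\le r\}}\,dp_k\le r\big(2Q^2+2Q\,p_k(S_h)/h\big).$$

The expected wall work from steps other than kicks is therefore at most $r(2Q^3+2QA)$.

If $x_0\in P$, then (10) shows that a kick returns the particle to the interior. So every kick is immediately preceded by a non-kick step starting in $S_h$. The expected work from these kicks is at most $(\lambda+Q)hA\le Q^2rA$.

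Combining the two bounds with (16) gives

$$\tfrac12Q^{-9}\le r(2Q^3+2Q^2A).$$

Since $r\le Q^{-20}$, it follows that $A\ge Q^{-12}/r$. ∎

### A.5 Proof of Theorem 5.6

Constants may depend on $\Omega,p^*,q,V,\Lambda$ and $\lambda$.

**Step 1: the initial law.** For any fixed $\varepsilon,c_1>0$ and small $h$, we may assume the following, with a suitable $c_2>0$.

- **(a)** $p_0(S_h)\le Ch$.
- **(b)** For all $v\in V$, $\mathbb E\|v(X_0)\|\ge c|v|$ and $|b_0(v)-b(v)|\le\varepsilon|v|$, where $b_0(v)=\mathbb E\mathcal Av(X_0)$.
- **(c)** For all $y\in\partial\Omega$ and $h\le s\le c_2$, $\ p_0\{x:\|x-y\|\le c_1,\ D(x)\ge r-s\}\ge cs$.

For $p_0=q$, these follow from the bounds on $q$, equivalence of norms on $V$, and the local graph representation of the $C^{1,1}$ boundary.

For the empirical law they hold with probability at least $1-Ce^{-cNh}$. For (b), apply Hoeffding's inequality on a fixed finite net of the unit sphere of $V$. For (a) and (c), use Chernoff's bound. In (c) it suffices to treat patches of radius $c_1/2$ about a fixed finite net of $\partial\Omega$, at the dyadic widths $2^jh$. The failure probabilities sum to at most $C\sum_je^{-cN2^jh}$. This has the required form when $Nh\ge1$, and otherwise the claim is vacuous for large $C$.

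**Step 2: an energy inequality.** Put $e_t=\dot X_t-v_t(X_t)$ and $W_t=\int_0^t\|e_s\|\,ds$. At almost every time spent on $\partial\Omega$, we have $\dot X_t\cdot\mathbf n=0$. Then (7) implies $v_t\cdot\mathbf n\ge0$, and so

$$-e_t\cdot\mathbf n\ge\chi_t\lambda\ge\frac{\lambda}{\lambda+\Lambda}\|e_t\|.$$

In the interior, $e_t=0$. Also $\frac d{dt}U(X_t)=h^{-1}\mathbf 1_{S_h}\dot X_t\cdot\mathbf n$ almost everywhere. Integrating (3) and using (a), we obtain

$$\frac12\int_0^t\mathbb E\|v_s(X_s)\|^2ds+\frac ch\,\mathbb EW_t
\le Ch+\int_0^t\mathbb E\mathcal Av_s(X_s)\,ds+\int_0^t\widehat{\mathcal L}(v_s;p_s)\,ds. \tag{17}$$

Define

$$u_t=\int_0^tv_s\,ds\in V,\qquad \ell_t=\int_0^t|v_s|\,ds,\qquad a_t=\max_{s\le t}|u_s|.$$

The Lipschitz bounds on $v_s$ and $\mathcal Av_s$ give

$$\|X_t-X_0-u_t(X_0)\|\le\ell_t\Delta_t+W_t,\qquad 
\int_0^t\mathbb E\mathcal Av_s(X_s)\,ds\le b_0(u_t)+C\ell_t\,\mathbb E\Delta_t. \tag{18}$$

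**Step 3: proof of (i).** By (8) and compactness, there is $c_0>0$ such that each unit vector $v\in V$ satisfies $b(v)\le-2c_0$ or $\max_{\partial\Omega}v\cdot\mathbf n\ge c_0$. Take $\varepsilon=c_0$ in (b).

The normal is Lipschitz on $\{D\ge r/2\}$. We can therefore choose $c_1\le r/2$ with the following property. If a unit vector $v$ has $v\cdot\mathbf n\ge c_0$ at $y\in\partial\Omega$, then $v\cdot\mathbf n\ge c_0/2$ at all points of $\Omega$ within distance $c_1$ of $y$.

Consider times with $\ell_t\le\ell_*$, where $\ell_*\le\min\{1/2,c_0/16\}$ is a small constant. By (18),

$$\Delta_t\le2(a_t+W_t),\qquad \|X_t-X_0-u_t(X_0)\|\le2\ell_*a_t+2W_t. \tag{19}$$

For small $h$, the resulting multiple of $\mathbb EW_t$ on the right of (17) can be absorbed on the left. The training hypothesis then gives

$$\frac12\int_0^t\mathbb E\|v_s(X_s)\|^2ds+\frac ch\,\mathbb EW_t\le Ch+b_0(u_t)+C\ell_*a_t. \tag{20}$$

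We claim that $a_t\le Ch$. It suffices to consider a time at which $|u_t|=a_t=:a>0$. Note that $a\le\ell_*$.

If $b_0(u_t)\le-c_0a$, then (20) gives $c_0a\le Ch+C\ell_*a$. The claim follows when $\ell_*$ is small.

Otherwise $u_t\cdot\mathbf n\ge c_0a$ at some $y\in\partial\Omega$. We may assume $c_0a/8\ge h$, since the claim is immediate if not. By (c), the starting points $x$ with $\|x-y\|\le c_1$ and $D(x)\ge r-c_0a/8$ have mass at least $ca$. For each of them, convexity of $D$ and (19) give

$$r\ge D(X_t)\ge D(x)+\mathbf n(x)\cdot(X_t-x)\ge r-\frac{c_0a}8+\frac{c_0a}2-2\ell_*a-2W_t.$$

Thus $W_t\ge c_0a/8$ for these points, and $\mathbb EW_t\ge ca^2$. Now (20) gives $ca^2/h\le C(h+a)$, which proves the claim.

Returning to (19) and (20), we obtain

$$\mathbb EW_t\le Ch^2,\qquad \mathbb E\Delta_t\le Ch,\qquad \int_0^t\mathbb E\|v_s(X_s)\|^2ds\le Ch.$$

By (b), for small $h$,

$$\mathbb E\|v_s(X_s)\|\ge(c-\mathbb E\Delta_t)|v_s|\ge c|v_s|/2.$$

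The Cauchy–Schwarz inequality therefore gives $\ell_t^2\le Cht$ as long as $\ell_t\le\ell_*$. By continuity, $\ell_t$ cannot reach $\ell_*$ before time $c/h$. This proves (i).

**Step 4: proof of (ii).** Rescale the given field $v$ so that $|v|\le\Lambda$ and $b(v)-|v|^2/2=2c_3>0$. Take $\varepsilon=c_3/\Lambda$ in (b). For small $h$, the band term of $v$ is nonpositive. Minimality gives, for $s\le1$,

$$\widehat{\mathcal L}(v_s;p_s)\le\widehat{\mathcal L}(v;p_s)\le-c_3+C\,\mathbb E\Delta_1.$$

By (b), (18) and $\ell_1\le\Lambda$,

$$b_0(u_1)\le C\,\mathbb E\|u_1(X_0)\|\le C(\mathbb E\Delta_1+\mathbb EW_1).$$

Substituting these bounds and (18) into (17) yields

$$c_3\le Ch+C\,\mathbb E\Delta_1+(C-c/h)\,\mathbb EW_1.$$

For small $h$, this forces $\mathbb E\Delta_1\ge c$. ∎

## B Limitations and Future Work

**Scope of Theorem 5.5.** The powers of $Q$ and the numerical constants are not optimized, so the theorem does not predict failure at the bandwidths used in the experiments of [1]. It uses the constraint function (1), and it says nothing about wide bands or steps that jump across the band.

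**Which loss is controlled.** Part (ii) of Theorem 5.5 concerns the loss after each particle update. If only the loss before the update is controlled, the conclusion is the alternative in part (iii). We do not exclude runs that approach the target while both the band count and the post-update loss blow up.

**Scope of Theorem 5.6.** This theorem treats a fixed linear class, and its constants depend on that class. In particular, the locked neighborhood in Section 6.2 may shrink as the degree grows. We do not know whether the freezing time $c/h$ is optimal.

**Bandwidth selection.** It remains open to find the best bandwidth once locking is weighed together with bias and variance.
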